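# Event-Triggered Nash Equilibrium Seeking Without False Alarms: An Exact Condition for Drifting Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered Nash equilibrium seeking, a player cannot tell whether its pseudo-gradient changed because its own equilibrium action moved or because a rival has not yet updated. We determine when such false alarms can be avoided, for deterministic policies in quadratic games with scalar actions and drifting linear terms. Starting from equilibrium, tracking with bounded error and no false alarm is possible if and only if the *inverse* of the game matrix is diagonally dominant after scaling. In that case, a payoff-based law with parameters tuned to the matrix lets every player update no more often than a clairvoyant held to a tighter tolerance. We compute the optimal tracking error, which is approached for slow drifts. For diagonally dominant games, a transition occurs at the dominance ratio 1/2. Below it, a law that needs only a bound on the ratio has an error independent of the number of players. Above it, in some games, the error must grow exponentially with that number, even if events carry messages and finitely many false alarms are forgiven. With both concessions and a known matrix, bounded error is possible exactly when no principal minor vanishes.

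## 1 Introduction

Noncooperative games describe markets and engineered networks in which each agent pursues its own payoff [1]. When the payoff functions are unknown, the agents can still reach a Nash equilibrium by extremum seeking. Each one probes its payoff with a sinusoid and follows the estimated slope [2].

Changing a price or a set point is often costly. Event-triggered control reduces this cost by acting only when a monitored signal crosses a threshold [3,4], and the monitoring can be decentralized [5]. Rodrigues, Oliveira, Krstić and Başar [6] brought this idea to Nash equilibrium seeking (NES). In their scheme, each player of a diagonally dominant quadratic game triggers independently on its own pseudo-gradient estimate.

Later work on event-triggered extremum seeking covers discrete time [7], joint design of gain and threshold [8], and a small-gain analysis with an explicit dwell time [9]. Asynchronous learning [10] and NES without communication in time-varying games [11] have also been studied. These works establish stability, convergence or a minimum time between events. They leave open whether the events are needed.

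This question has a feature specific to games. A player who postpones an update disturbs the pseudo-gradients of its rivals, and they may fire although their equilibrium actions have not moved. If they widen their thresholds to prevent this, they disturb others in turn. It is not clear that any consistent choice of thresholds exists.

In this paper we let the equilibrium drift and compare each player with a clairvoyant who knows that player's equilibrium action in advance. Let $H$ be the Jacobian of the pseudo-gradient.

- Theorem 1 shows that false alarms are avoidable exactly when $H^{-1}$ is diagonally dominant after scaling. All players can then match their clairvoyants' update counts simultaneously, without communication. Dominance of $H$ itself, assumed in [2,6], is neither necessary nor sufficient.
- Theorem 2 gives the optimal tracking error of every player in every such game, in the limit of slow drift.
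- Theorem 3 gives a model-free law for dominance ratios below 1/2, and shows that 1/2 is the limit for errors independent of the number of players.
- Theorem 4 determines what becomes possible when events carry messages and some false alarms are forgiven.

Comparison with a clairvoyant comes from competitive analysis [12]. The closest work of this kind that we know is on online tracking [13], where the tracked signal is observed directly, and on local filters for distributed monitoring [14]. In our problem, no player observes the quantity that it must track. The dead-band law below is a quantized relative of the play operator [15]. Dominance of an inverse matrix appears in Rosenbrock's inverse Nyquist array [16], as a sufficient condition for loop-by-loop design. Inverse-time triggers and the word *selective* are borrowed from protective relaying [17]. To our knowledge, the four theorems are new.

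## 2 $N$-Player Game with Drifting Quadratic Payoffs

Vector inequalities and absolute values are entrywise, and $\|\cdot\|$ denotes the maximum norm and its induced norm. Time is divided into slots $[kT,(k+1)T)$. During slot $k$, player $i$ chooses $\theta_i\in\mathbb R$ and receives

$$
J_i(\theta,k)=\tfrac12\theta^\top H^i\theta+h^i[k]^\top\theta+c_i[k],
$$

where $H^i$ is symmetric and $H^i_{ii}<0$. Put $H_{ij}=H^i_{ij}$ and $h_i=h^i_i$. Throughout, $H$ is nonsingular and $W=H^{-1}$. The Nash equilibrium of slot $k$ is then

$$
\theta^*[k]=-Wh[k].
$$

A *drift of speed $\nu$* is a sequence of coefficients with $\|\theta^*[k+1]-\theta^*[k]\|\le\nu$ for all $k$.

### 2.1 Pseudo-Gradient Estimation

Player $i$ plays $\theta_i(t)=\hat\theta_i[k]+a_i\sin(\omega_it)$, with $a_i>0$, and measures its payoff $y_i(t)$. The frequencies are distinct positive multiples of $2\pi/T$, and $2\omega_i\ne\omega_j\pm\omega_l$ for all $i$ and all $j\neq l$. Let $x[k]=\hat\theta[k]-\theta^*[k]$ be the tracking error.

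We use the demodulation signals of [6,18], integrated over one slot. Expanding $J_i$ about $\hat\theta[k]$ and using orthogonality gives the exact identities

$$
G_i[k]:=\frac{2}{a_iT}\int_{kT}^{(k+1)T}y_i(t)\sin(\omega_it)\,dt=(Hx[k])_i, \tag{1}
$$

$$
H_{ii}=-\frac{8}{a_i^2T}\int_{kT}^{(k+1)T}y_i(t)\cos(2\omega_it)\,dt. \tag{2}
$$

Each player thus measures its own pseudo-gradient and curvature. It does not measure its error $x_i=\sum_jW_{ij}G_j$.

### 2.2 Policies and the Clairvoyant Benchmark

At the end of each slot, the players decide simultaneously whether to have an *event*. At an event, a player may change $\hat\theta_i$ and may broadcast a message. The fixed dither is not counted as an event, as in [6].

A *policy* consists of deterministic decision rules. The rule of player $i$ may use all matrices $H^j$, the dithers, the initial actions, its own present and past payoff functions, and all earlier events with their action changes and messages. It does not see the drifting coefficients of its rivals. A policy is *payoff-based* if each rule uses only $y_i$ and fixed parameters, and sends no messages.

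Let $U_i[k]$ be the number of events of player $i$ in slots $0,\dots,k$. Fix tolerances $\Delta=(\Delta_1,\dots,\Delta_N)^\top>0$. Let $U_i^*[k]$ be the least number of changes in any sequence that stays within $\Delta_i/2$ of $\theta_i^*$ during these slots. This is the cost of the clairvoyant. It is zero exactly when $\theta_i^*$ has remained in an interval of length $\Delta_i$.

**Definition 1 (Selectivity and Accuracy).** Consider all drifts of speed $\nu>0$, with $x[0]=0$. At this speed, a policy

- has *accuracy* $E\in\mathbb R^N$ if $|x[k]|\le E$ always;
- is *frugal* if $U_i[k]\le U_i^*[k]$ for all $i$ and $k$;
- is *selective*, or free of false alarms, if $U_i^*[k]=0$ implies $U_i[k]=0$;
- is *eventually selective* if $U_i$ is bounded whenever $U_i^*$ is bounded.

A frugal policy is both selective and eventually selective. Any bound $U_i\le CU_i^*$ implies selectivity, and any bound $U_i\le CU_i^*+C'$ implies eventual selectivity.

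**Definition 2 (Inverse Dominance).** Let $\langle W\rangle$ have diagonal entries $|W_{ii}|$ and off-diagonal entries $-|W_{ij}|$. The game is *inverse dominant* if $\langle W\rangle r>0$ for some $r>0$, that is,

$$
|W_{ii}|\,r_i>\sum_{j\ne i}|W_{ij}|\,r_j,\qquad i=1,\dots,N.
$$

In suitable units, a player's own shock then moves its equilibrium action more than the shocks of all its rivals together. In an inverse dominant game, $\langle W\rangle^{-1}\ge0$ and $W_{ii}<0$; see the Appendix.

## 3 Distributed Event-Triggered Tuning Laws

Both laws below are payoff-based. Each uses thresholds $r_i>0$ and step sizes $s_i>0$.

**Definition 3 (Dead-Band Law).** Given a gain $K_i>0$, player $i$ has an event in slot $k$ if and only if

$$
|G_i[k]|>r_i. \tag{3}
$$

It then sets

$$
\hat\theta_i[k+1]=\hat\theta_i[k]+s_i\left\lceil\frac{K_i(|G_i[k]|-r_i)}{s_i}\right\rceil\operatorname{sgn}G_i[k]. \tag{4}
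$$

In the second law, larger violations of (3) are acted on sooner.

**Definition 4 (Inverse-Time Law).** Given $\mu>0$ and positive integers $L,M$, put $\lambda_\ell=1+\ell\mu$ and $\tau_\ell=(M+2)^{L-\ell}$ for integer $\ell$. Player $i$ has an event in slot $k$ if and only if, for some $\ell\in\{0,\dots,L\}$ with $\tau_\ell\le k+1$,

1. $G_i$ has constant sign and $|G_i|>\lambda_\ell r_i$ in slots $k-\tau_\ell+1,\dots,k$;
2. player $i$ had no event in slots $k-\tau_\ell+1,\dots,k-1$.

It then sets $\hat\theta_i[k+1]=\hat\theta_i[k]+s_i\operatorname{sgn}G_i[k]$.

## 4 Event Counts in the Closed-Loop System

Call an event of player $i$ in slot $k$ *sound* if it moves $\hat\theta_i$ toward $\theta_i^*[k]$ by a nonzero multiple of $s_i$, without passing it.

**Lemma 1.** *Let the drift have speed $\nu$, and let $s_i>\Delta_i+\nu$. If all events of player $i$ from slot $k_0$ on are sound, then their number in slots $k_0,\dots,k$ is at most*

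$$
U_i^*[k]+\lceil|x_i[k_0]|/s_i\rceil.
$$

*Proof:* Interpolate $\theta_i^*$ linearly to a function $z$ of real time. Define a reference point $q$ on the lattice $\hat\theta_i[k_0]+s_i\mathbb Z$. Initially, $q$ is the lattice point between $\hat\theta_i[k_0]$ and $z(k_0)$ that is nearest to $z(k_0)$. Whenever $z$ reaches $q\pm s_i$, the point $q$ jumps there. Thus $|q-z|<s_i$ at all times.

A sound event therefore moves $\hat\theta_i$ toward $q$ without passing it, and lowers $|\hat\theta_i-q|/s_i$ by at least one. A jump of $q$ raises this quantity by at most one. If $q$ jumps $m$ times up to time $k$, there are at most $m+\lfloor|x_i[k_0]|/s_i\rfloor$ events.

The clairvoyant splits $\{0,\dots,k\}$ into $U_i^*[k]+1$ intervals, on each of which $z$ varies by at most $\Delta_i$. Extend each interval by half a slot on both sides, within $[0,k]$. The extended intervals cover $[0,k]$, and $z$ varies by at most $\Delta_i+\nu<s_i$ on each.

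The values of $z$ at consecutive jump times differ by $s_i$, so each extended interval contains at most one jump time. Hence $m\le U_i^*[k]+1$. If $x_i[k_0]/s_i$ is an integer, then $z(k_0)=q$, so $k_0$ can be added to the list of jump times and $m\le U_i^*[k]$. $\square$

In all lower bounds we take $\hat\theta[0]=\theta^*[0]=0$ and vary only $h=-H\theta^*$. A drift is then a path of $\theta^*$, and the only private information of player $i$ is the path of $h_i$. The next lemma adapts the locking-sequence argument of inductive inference [19].

**Lemma 2.** *Let a policy be eventually selective at speed $\nu$. Let $C\subset\mathbb R^N$, and let $Q$ be a set of players such that coordinate $i$ varies by at most $\Delta_i$ on $C$ for each $i\in Q$. Among drifts of speed $\nu$, every finite drift ending in $C$ has a finite extension in $C$ after which no further extension in $C$ causes an event of a player in $Q$.*

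*Proof:* Otherwise we could extend the drift repeatedly within $C$, causing a new event in $Q$ each time. Some $i\in Q$ would have unbounded $U_i$ and bounded $U_i^*$. $\square$

## 5 Selectivity and Accuracy Analysis

### 5.1 The Exact Condition

**Theorem 1.** *For any tolerances $\Delta>0$, the following statements are equivalent.*

1. *The game is inverse dominant.*
2. *At some speed, some policy is selective and has finite accuracy.*
3. *At some speed, some policy with the trigger (3) and an arbitrary update rule is eventually selective.*
4. *For every $\nu>0$, the dead-band law can be tuned, depending on $H$, $\Delta$ and $\nu$, to be frugal with finite accuracy at speed $\nu$.*

*The tuning in 4 can also be chosen to handle arbitrary initial errors. The accuracy bound then holds after $O(\log(2+\|x[0]\|))$ slots, and $U_i[k]\le U_i^*[k]+O(\log(2+\|x[0]\|))$.*

*Proof:* Statement 4 implies 2 and 3. The remaining implications are proved in three parts.

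*A. Necessity for Arbitrary Policies (2 ⇒ 1)*

Let a selective policy have accuracy $E$. Until the first event, $G=h$ and $x=Wh$. Say that player $i$ *tolerates* $b\ge0$ if, for both signs and all large $n$, its rule produces no event along the ramp

$$
h_i[k]=\pm bk/n,\qquad 0\le k\le n,
$$

when no other player has an event. The constant drift shows that every player tolerates $0$.

Suppose that $W_{ii}=0$. Ramp $h_i$ slowly to any value, keeping all other $h_j$ at zero. Then $\theta_i^*$ stays at zero, so player $i$ is silent by selectivity. The others are silent because they tolerate $0$. Column $i$ of $W$ is nonzero, so the error can be made arbitrarily large. Hence $W_{ii}\neq0$ for all $i$.

Suppose now that each player $j$ tolerates $b_j$. We claim that player $i$ tolerates

$$
F_i(b)=\frac1{|W_{ii}|}\Big(\Delta_i+\sum_{j\ne i}|W_{ij}|b_j\Big).
$$

Ramp $h_i$ to $\pm F_i(b)$. At the same time, ramp each other $h_j$ to $b_j$ or $-b_j$, choosing the sign so that $W_{ij}h_j$ opposes $W_{ii}h_i$. For large $n$, this drift has speed $\nu$. Along it, $\theta_i^*$ moves monotonically by exactly $\Delta_i$, so player $i$ has no event. No other player can have the first event, since each sees a ramp that it tolerates. This proves the claim.

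Consequently, all vectors $b^0=0$, $b^{m+1}=F(b^m)$ are tolerated. Ramp each $h_j$ to $\pm b_j^m$, with the sign of $W_{ij}$. No event occurs, and so $E_i\ge(|W|b^m)_i$.

The sequence $b^m$ is therefore bounded. It is nondecreasing because $F$ is monotone. Its limit $r^*$ is a positive fixed point of $F$, and

$$
\langle W\rangle r^*=\Delta,\qquad E\ge|W|r^*. \tag{5}
$$

In particular, the game is inverse dominant.

*B. Necessity for Dead-Band Triggers (3 ⇒ 1)*

Fix $i$. Apply Lemma 2 with $C=\{|\theta_i^*|\le\Delta_i/2\}$ and $Q=\{i\}$. Then hold $\theta^*$ constant until all events have ceased, which happens by eventual selectivity. At that point $|G|\le r$.

For the resulting $\hat\theta$, let $C'$ be the set of $\theta^*\in C$ for which $|G_j|\le r_j$ for all $j\ne i$. This set is convex and contains the current equilibrium. Drifting within $C'$ causes no event, so (3) gives $|G_i|\le r_i$ throughout $C'$.

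We have

$$
W_{ii}G_i=\hat\theta_i-\theta_i^*-\sum_{j\neq i}W_{ij}G_j. \tag{6}
$$

If $W_{ii}=0$, then $G_i$ can be varied freely with $\theta_i^*$ and the other $G_j$ fixed, a contradiction. So $W_{ii}\ne0$, and $\theta_i^*$ together with the $G_j$, $j\ne i$, are affine coordinates for $\theta^*$.

On $C'$, the right side of (6) fills an interval of half-length $\Delta_i/2+\sum_{j\ne i}|W_{ij}|r_j$. This cannot exceed $|W_{ii}|r_i$. Hence $\langle W\rangle r\ge\Delta/2>0$.

*C. Stability and Frugality (1 ⇒ 4)*

By the Appendix, there is a positive diagonal $P$ with $PH+H^\top P\prec0$. Write $\|v\|_P^2=v^\top Pv$. Choose a common gain $K_i=\kappa>0$ so small that $\|I+\kappa H\|_P\le\alpha$ for some $\alpha\in(0,1)$. Choose $s_i>\Delta_i+\nu$.

For any thresholds $r$, let

$$
\psi_i=\max\{|G_i|-r_i,0\}\operatorname{sgn}G_i.
$$

Since $P$ is diagonal, $\|\psi\|_P$ is the distance from $G$ to the box $\{|v|\le r\}$, and $G-\psi$ lies in this box. By (1) and (4),

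$$
G[k+1]=(G[k]-\psi[k])+(I+\kappa H)\psi[k]+Hd[k],
$$

where $d$ collects rounding and drift, and $|d_i|\le s_i+\nu$. Thus $\|\psi[k+1]\|_P\le\alpha\|\psi[k]\|_P+\|Hd[k]\|_P$, which gives

$$
\|\psi[k]\|_P\le\alpha^k\|\psi[0]\|_P+B.
$$

The constant $B>0$ does not depend on $r$. Choose $\beta$ such that $\|\psi\|_P\le2B$ implies $\|\psi\|\le\beta$. By inverse dominance, we can now choose $r>0$ with

$$
\langle W\rangle r\ge s+\kappa\beta\mathbf 1+\beta|W|\mathbf 1.
$$

We have $\|\psi[k]\|\le\beta$ from some slot $k_0=O(\log(2+\|x[0]\|))$ on, and $k_0=0$ if $x[0]=0$. From then on, $|x|\le|W|(r+\beta\mathbf 1)$. Moreover, if $G_i>r_i$, then $W_{ii}<0$ gives

$$
-x_i\ge|W_{ii}|r_i-\sum_{j\ne i}|W_{ij}|(r_j+\beta)\ge s_i+\kappa\beta.
$$

The right side is at least the step in (4), so the event is sound. The case $G_i<-r_i$ is symmetric. Lemma 1 yields both bounds on $U_i$. $\square$

### 5.2 Optimal Accuracy

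The next theorem shows that, for slow drifts, frugality costs no more accuracy than selectivity does.

**Theorem 2.** *Let the game be inverse dominant, and put*

$$
E^*=|W|\,\langle W\rangle^{-1}\Delta. \tag{7}
$$

*At any speed, the accuracy of a selective policy satisfies $E\ge E^*$. Conversely, for every $\varepsilon\in(0,1)$, the inverse-time law can be tuned, depending on $H$, $\Delta$ and $\varepsilon$, to be frugal with accuracy $(1+5\varepsilon)E^*$ at all sufficiently small speeds.*

*Proof:* The lower bound is (5). The upper bound is proved in two parts.

*A. Choice of Parameters*

Note that $E^*\ge\Delta$. Set

$$
s=(1+\varepsilon)\Delta,\qquad r=(1+3\varepsilon)\langle W\rangle^{-1}\Delta,\qquad E=(1+5\varepsilon)E^*.
$$

Choose $\mu$, $L$ and $M$, in this order, so that

$$
2\mu|W|r\le\varepsilon\Delta,\qquad |H|E\le\lambda_Lr,\qquad M\ge1+\sum_iE_i/s_i.
$$

Put $\tau=(M+2)\tau_0$. Take $\nu$ so small that, for all $i$,

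$$
\nu\tau\le\varepsilon\Delta_i/N,\qquad \|H\|\nu\tau\le\mu r_i.
$$

In particular, $s_i>\Delta_i+\nu$. These choices have two consequences.

(a) A run of at most $\tau$ slots that starts with $|x|\le E$ and has only sound events contains at most $M$ events. Indeed, each event lowers $\sum_i|x_i|/s_i$ by one, while the drift adds less than one in total.

(b) Let $0\le\ell\le L$. In a run of $\tau_\ell$ slots without events, $|G|\le\lambda_{\ell+1}r$ throughout. Indeed, each $G_j$ varies by at most $\mu r_j$ during the run. If $|G_j|$ exceeded $\lambda_{\ell+1}r_j$ once, it would exceed $\lambda_\ell r_j$ throughout with constant sign. Player $j$ would then fire in the last slot.

*B. Soundness and Error Bound*

We prove by induction on $k$ that $|x|\le E$ up to slot $k$ and that all events before slot $k$ are sound. This holds for $k=0$.

Suppose that player $i$ fires in slot $k$ at level $\ell$, say with $G_i>0$. Since $|G[k]|\le\lambda_Lr$, we have $\ell<L$. The waiting window consists of $M+2$ runs of length $\tau_{\ell+1}$, and the first $M+1$ of them precede slot $k$. By (a), one of these has no event.

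In any slot $k'$ of that run, (b) gives $|G|\le(\lambda_\ell+2\mu)r$, while $G_i>\lambda_\ell r_i$. Therefore

$$
-x_i[k']\ge\lambda_\ell(\langle W\rangle r)_i-2\mu(|W|r)_i\ge(1+2\varepsilon)\Delta_i.
$$

Player $i$ does not move between $k'$ and $k$, and moves of other players do not affect $x_i$. The drift changes $x_i$ by at most $\varepsilon\Delta_i$. Hence $-x_i[k]\ge s_i$, and the event is sound.

It remains to bound $x[k+1]$. If $k+1\le\tau$, let $k'=0$. Otherwise, (a) provides a run of $\tau_0$ slots without events among slots $k-\tau+1,\dots,k$, and we take $k'$ in that run. Using $x[0]=0$ in the first case and (b) in the second,

$$
|x[k']|\le(1+\mu)|W|r\le(1+4\varepsilon)E^*.
$$

Sound events do not increase $|x|$, and the drift adds at most $\varepsilon\Delta$ by slot $k+1$. Thus $|x[k+1]|\le E$, completing the induction. Lemma 1 gives frugality. $\square$

### 5.3 Model-Free Tuning and the Ratio 1/2

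Let $A_{ij}=H_{ij}/|H_{ii}|$ for $j\ne i$, and $A_{ii}=0$. We call $\|A\|$ the *dominance ratio*. The standing assumption of [6] is $\|A\|<1$. In this subsection, all tolerances equal a scalar $\Delta$.

**Theorem 3.**

*(a) Let $\|A\|\le\rho<1/2$. Allow errors of size at most $\eta|H_{ii}|$ in the measurement of $G_i$. For any*

$$
\bar E>\frac{\Delta+2\nu+2\eta}{1-2\rho},
$$

*the dead-band law can be tuned to be frugal with accuracy $\bar E\mathbf 1$ at speed $\nu$. The tuning uses only $\rho,\Delta,\nu,\eta,\bar E$ and each player's own curvature (2). The conclusions of Theorem 1 on arbitrary initial errors also hold.*

*(b) For every $N\ge2$ and $\rho\in(0,1)$, there is a game with $\|A\|=\rho$ in which, at any speed, the accuracy of every eventually selective policy satisfies*

$$
E_N\ge\frac\Delta2\sum_{j=0}^{N-1}(2\rho)^j. \tag{8}
$$

*For every selective policy in this game, (8) holds with $\Delta$ in place of $\Delta/2$.*

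Hence, over games with $\|A\|\le\rho$, an error bound independent of $N$ is compatible with eventual selectivity if and only if $\rho<1/2$. For frugal policies, the constant $\Delta/(1-2\rho)$ is optimal as $\nu,\eta\to0$.

*Proof:* We treat the two statements in turn.

*A. Upper Bound*

Choose a common step $s>\Delta+\nu$ with $s+\nu+2\eta<(1-2\rho)\bar E$. Set

$$
R=s+\eta+\rho\bar E,\qquad r_i=R|H_{ii}|,\qquad K_i=1/|H_{ii}|.
$$

The measured pseudo-gradient, divided by $|H_{ii}|$, is

$$
g_i=-x_i+(Ax)_i+n_i,\qquad |n_i|\le\eta.
$$

Let $u_i$ be the change of $\hat\theta_i$, with $u_i=0$ if there is no event. By (4) and $R\ge s$, we have $|g_i-u_i|\le R$. Therefore

$$
\|x[k+1]\|\le\rho\|x[k]\|+R+\eta+\nu,\qquad R+\eta+\nu<(1-\rho)\bar E.
$$

The ball $\|x\|\le\bar E$ is thus invariant, and it is reached in $O(\log(2+\|x[0]\|))$ slots. Inside it, $g_i>R$ implies

$$
-x_i\ge g_i-\rho\bar E-\eta=g_i-R+s\ge u_i.
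$$

The case $g_i<-R$ is symmetric. All events inside the ball are sound, and Lemma 1 applies.

*B. Lower Bound*

Take the chain game $H=A-I$, where $A_{i,i-1}=\rho$ and all other entries of $A$ vanish. Then $h_i=\theta_i^*-\rho\theta_{i-1}^*$, with $\theta_0^*=0$.

Here $|W|=(I-A)^{-1}$ and $\langle W\rangle=2I-|W|$. So (5) gives $E\ge\Delta(I-2A)^{-1}\mathbf 1$, which is the claim for selective policies.

Now let the policy be eventually selective at speed $\nu$. Define

$$
e_0=0,\qquad b_i=\Delta/2+\rho e_{i-1},\qquad e_i=b_i+\rho e_{i-1}.
$$

Then $e_N$ is the right side of (8). For $m=1,\dots,N+1$, let

$$
D_m=\{\theta^*:\ |h_i|\le b_i\text{ for }i<m,\quad |\theta_i^*|\le\Delta/2\text{ for }i\ge m\}.
$$

These sets are convex and symmetric about zero. For $m\le N$, points of $D_m$ satisfy $|\theta_i^*|\le e_i$ for $i<m$, and hence $|h_m|\le b_m$. Thus $D_m\subset D_{m+1}$. The point

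$$
v^i=(-e_1,\dots,-e_{i-1},\Delta/2,0,\dots,0)
$$

lies in $D_i$ and has $h_i=b_i$.

We claim that for each $m$ there is $\nu_m\in(0,\nu]$ with the following property. Every finite drift of speed $\nu$ ending in $D_m$ can be extended within $D_m$, at speed $\nu$, to end at zero, in such a way that no further drift in $D_m$ of speed $\nu_m$ causes any event.

For $m=1$, take $\nu_1=\nu$, apply Lemma 2 to all players, and then travel to zero.

Assume the claim for $m$. Choose $\nu_{m+1}\in(0,\nu_m]$ with $2\nu_{m+1}\|v^i\|/b_i\le\nu_m$ for all $i$. Given a drift ending in $D_{m+1}$, first apply Lemma 2 with $C=D_{m+1}$ and $Q=\{m+1,\dots,N\}$. Then travel to zero and append the extension provided by the claim for $m$.

Suppose that a further drift in $D_{m+1}$, of speed $\nu_{m+1}$, causes an event. Its first event belongs to some player $i\le m$. Let $h_i[k]$ be the private signal of that player, and consider the alternative continuation

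$$
\theta^*[k]=\frac{h_i[k]}{b_i}\,v^i.
$$

It starts from zero, stays in $D_m$ and has speed $\nu_m$, so it causes no event. Yet it gives player $i$ the same information up to the slot of the supposed event. This contradiction proves the claim for $m+1$.

For $m=N+1$, the claim leaves $\hat\theta$ frozen while $\theta^*$ travels slowly to either of the points $\pm(e_1,\dots,e_N)\in D_{N+1}$. At one of them, $|x_N|\ge e_N$. $\square$

Part A uses only that each best response to $\hat\theta$ lies within $\rho\|x\|$ of $\theta_i^*$. It therefore applies to any time-varying game with scalar actions and this property, provided each player can measure its signed distance to its best response within $\eta$.

### 5.4 Events That Carry Messages

Theorem 1 shows that messages do not enlarge the class of games with a selective policy. Eventual selectivity is attainable in a much larger class.

**Theorem 4.** *Allow policies that know $H$ and broadcast at events. An eventually selective policy with finite accuracy exists at some speed if and only if every principal minor of $H$ is nonzero. In that case, at sufficiently small speeds, finite accuracy can be achieved with*

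$$
U_i[k]\le2N(N+1)\,(U_i^*[k]+1)\qquad\text{for all }i,k. \tag{9}
$$

*Proof:* The proof has three parts.

*A. Necessity*

Suppose that $v\ne0$ is supported on a set $S$ and $H_{SS}v_S=0$. When $\theta^*$ moves on the line $\mathbb Rv$, the players in $S$ see $h_i=0$, and the other players have $\theta_i^*=0$.

Apply Lemma 2 to this line and the players outside $S$. Then hold $\theta^*$ constant until all events have ceased. The players in $S$ cannot distinguish further motion along the line from rest, and the others remain silent. So $\theta^*$ can go to infinity with $\hat\theta$ frozen.

*B. Construction and Error Bound*

The players maintain a common ordered list, updated by a variant of the move-to-front rule [12]. In this part, indices denote positions in the current list.

For $0\le m<N$, let $H^{(m)}$ be the Schur complement of the leading $m\times m$ block of $H$, with $H^{(0)}=H$. Put

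$$
G^{(m)}=H^{(m)}x_{>m}=G_{>m}-H_{>m,\le m}H_{\le m,\le m}^{-1}G_{\le m}.
$$

Player $l>m$ can compute $G_l^{(m)}$ once $G_1,\dots,G_m$ are public. For $m\ge1$, let $\hat x_m=G_m^{(m-1)}/H_{mm}^{(m-1)}$.

There is a constant $c\ge1$ such that, for every list and all admissible $m<l$,

$$
|G_l^{(m)}|\le c\max\Big\{\max_{m<j<l}|G_j^{(m)}|,\ \|x_{\ge l}\|\Big\}, \tag{10}
$$

$$
\|x_{>m}\|\le c\|G^{(m)}\|,\qquad |x_m-\hat x_m|\le c\|x_{>m}\|. \tag{11}
$$

Empty vectors have norm zero, so (11) also covers $m=N$. To justify these bounds, note that every principal block of $H^{(m)}$ is nonsingular. This gives (11). It also shows that $x_{m+1},\dots,x_{l-1}$ are linear functions of $G^{(m)}_{m+1},\dots,G^{(m)}_{l-1}$ and $x_{\ge l}$, which gives (10).

Set $b_N=\max_i\Delta_i$ and $b_{m-1}=2c^{N+2}b_m$. Divide time into frames of $2N+1$ slots. All computations in a frame use the values of $G$ from its first slot, and $x$ below refers to that slot.

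A frame starts with $m=0$. The positions $l=1,\dots,N$ then receive two slots each. If $|G_l^{(m)}|>c^lb_m$, player $l$ broadcasts $G_l$ in its first slot, the players strictly between $m$ and $l$ broadcast their values in the second, and $m$ becomes $l$. If the final value of $m$ is positive, player $m$ subtracts $\hat x_m$ from its action in the last slot. We call this player the *mover*.

Suppose that the last broadcast raised the index from $m'$ to $m$. The players between these positions passed their tests, so (10) gives $\|x_{\ge m}\|>b_{m'}\ge b_{m-1}$. All later players passed their tests too, so (11) gives $\|x_{>m}\|\le c^{N+1}b_m<b_{m-1}$. Therefore

$$
|x_m|>b_{m-1},\qquad |x_m-\hat x_m|\le b_{m-1}/2. \tag{12}
$$

In a frame with a mover, the correction lowers $\sum_i|x_i|$ by more than $b_N$, before drift is added. A frame without a mover starts with $\|x\|\le c^{N+1}b_0$. If $N(2N+1)\nu\le b_N$, the error is therefore uniformly bounded.

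*C. List Updates and Event Count*

Initially all players are unmarked. An unmarked mover becomes marked and keeps its position. A marked mover is *promoted*: it goes to the front of the list, and every player that it passes becomes unmarked.

A marked mover at position $m$ has not been passed since its previous correction. That correction was therefore made at a position at least $m$. By (12), its action was then set within $b_{m-1}/2$ of its sampled equilibrium action. Its error now exceeds $b_{m-1}$.

So its equilibrium action moved by more than $b_{m-1}/2\ge\max_i\Delta_i$ between the two samples, and its clairvoyant had to update in between. Hence player $i$ is promoted at most $U_i^*[k]$ times in frames that start by slot $k$.

Player $i$ has events only in frames whose mover is at or behind its position, and at most two in each. Before its first promotion, between two promotions, or after its last one, it can be passed at most $N-1$ times. This splits each such period into at most $N$ stretches.

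Within a stretch, the set of players at or behind $i$ is fixed, and none of them loses a mark. The frames involving $i$ thus consist of at most $N$ markings and one final promotion. Each period contributes at most $2N(N+1)$ events, which proves (9). $\square$

## 6 Oligopoly Examples

We take equal tolerances $\Delta$ throughout.

In the price competition of [2,6], firm $i$ faces a consumer resistance $R_i>0$. With $\gamma_i=1/R_i$,

$$
H_{ij}=\frac{\gamma_i\gamma_j}{\sum_l\gamma_l}\quad(j\ne i),\qquad H_{ii}=-2\sum_{j\ne i}H_{ij}.
$$

The dominance ratio is exactly $1/2$. The matrix $V=(I-A)^{-1}=\sum_{n\ge0}A^n$ is nonnegative, has row sums $2$, and satisfies $V_{ii}\ge1+(A^2)_{ii}>1$. Taking $r_i=|H_{ii}|$ gives

$$
(\langle W\rangle r)_i=2V_{ii}-2>0.
$$

This market is therefore inverse dominant for every $N\ge2$ and all resistances. For the four firms of [6], with resistances $(0.15,0.30,0.60,1)$, formula (7) gives $E^*\approx(5.5,\,5.6,\,6.0,\,6.2)\Delta$.

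Next, consider identical firms with $A_{ij}=\rho/(N-1)$ for $j\ne i$, where $0<\rho<1$. Each off-diagonal entry of $W$ equals the diagonal entry times $\rho/(N-1-\rho(N-2))$. The game is inverse dominant exactly when

$$
\rho<\frac{N-1}{2N-3},\qquad\text{and then}\qquad E_i^*=\frac{N-1+\rho}{N-1-(2N-3)\rho}\,\Delta.
$$

At $\rho=1/2$, this gives $E_i^*=(2N-1)\Delta$. With three firms and $2/3\le\rho<1$, the game is a strictly diagonally dominant potential game, yet no selective policy has finite accuracy.

Finally, quantity competition with linear demand has $H=-(I+\mathbf 1\mathbf 1^\top)$, which is not strictly diagonally dominant for $N\ge3$. Its inverse is

$$
W=-\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N+1}\Big).
$$

The game is inverse dominant for every $N$, and again $E_i^*=(2N-1)\Delta$.

## 7 Conclusions

In a drifting quadratic game, event-triggered players can track the equilibrium without false alarms exactly when the inverse of the game matrix is diagonally dominant after scaling. They can then match the update counts of their clairvoyants, and (7) is the optimal error for slow drifts. Below the dominance ratio 1/2, this needs no model beyond a bound on the ratio. Above it, eventual selectivity can force an error exponential in the number of players.

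Two questions remain open. The tunings in Theorems 1, 2 and 4 depend on $H$, and we do not know whether the players can learn them from payoffs alone. Also, eventual selectivity has been characterized for dead-band triggers and for policies with messages, but not for arbitrary policies without messages, in which action changes can serve as signals.

## Appendix: Comparison Matrices

We use the following facts from [20, Chapter 6, Theorem 2.3]. For a real square matrix $Z$ with nonpositive off-diagonal entries, these statements are equivalent:

- $Zr>0$ for some $r>0$;
- $Z$ is nonsingular and $Z^{-1}\ge0$;
- $PZ+Z^\top P\succ0$ for some positive diagonal $P$.

In an inverse dominant game they hold for $Z=\langle W\rangle$.

Multiply the off-diagonal entries of $W$ by $t\in[0,1]$. The resulting matrix and all its principal submatrices are strictly diagonally dominant after column scaling, and hence nonsingular. By the cofactor formula, the diagonal entries of its inverse never vanish. Comparing $t=0$ with $t=1$ shows that $W_{ii}$ has the sign of $H_{ii}$. Thus $W_{ii}<0$.

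For $v\ne0$, it follows that $-v^\top PWv\ge|v|^\top P\langle W\rangle|v|>0$. Substituting $v=Hu$ gives $PH+H^\top P\prec0$.
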